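\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}

\title{\LARGE \bf A short consistency proof for local module identification\\ with correlated noise in the full input case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van den Hof, Ramaswamy, Dankers and Bottegal showed that a module in a linear dynamic network with correlated disturbances is estimated consistently by a local multi-output prediction error method. Their theorem requires that all in-neighbors of the outputs are predictor inputs, that confounding variables are suitably blocked, that the system is in the model set, that the data are sufficiently exciting, and that a delay condition holds. We give a shorter proof under the same standing stability and regularity assumptions. As in the original proof, the delay condition applies to the model as well as to the network. The chain of network transformations and the module invariance analysis are replaced by one identity for the innovation and the comparison of one coefficient. The argument also allows known external signals at the outputs, and it yields an excitation condition for the target module alone.
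\end{abstract}

\section{INTRODUCTION}

A dynamic network is a collection of signals linked by transfer functions, called modules. In local identification the topology is given, and one module is to be estimated from a few signals around it. For uncorrelated disturbances, the direct method \cite{VdH13,Dankers16} achieves this by predicting a single node. Correlated disturbances generally bias that estimate. Two remedies are to add predictor inputs \cite{Dankers17} and to predict several nodes jointly \cite{VdH17}.

Van den Hof, Ramaswamy, Dankers and Bottegal \cite{source} combined these remedies in the \emph{full input case}, in which every in-neighbor of a predicted output is a predictor input. Their main result is the consistency theorem \cite[Theorem~1]{source}. Its proof first transforms the network until the output equations have the form of a predictor model. This takes four successive transformations, recorded in fifteen auxiliary transfer matrices. Two further propositions then show that the target module survives these transformations.

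Here we prove the theorem without constructing that model. Under the excitation condition, the target output can be written in only one way in terms of the predictor inputs and the innovation. A limiting model may therefore be compared with \emph{any} such expression, even one that is unstable or has self-loops. A suitable expression comes directly from the filter that whitens the disturbances. It differs from the original node equation through the disturbances on the blocking nodes, and these can be computed without the input of the target module. So the coefficient of that input is the target module itself.

Sections II and III give the setting and the earlier work. Sections IV and V define the signals and the estimator, and Section VI states the results. Two examples follow in Section VII. The appendix contains the whole proof.

\section{Network and identification setup}
\label{sec:network}

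We use the network model of \cite{VdH13,source},
\begin{equation}\label{eq:net}
w=G(q)w+r+v,\qquad v=H(q)e,
\end{equation}
with $q^{-1}$ the unit delay, under the following standing assumptions.
\begin{itemize}
\item $G$ is proper and rational, with zero diagonal. The network is well posed, that is, the principal minors of $I-G(\infty)$ are nonzero, and $T:=(I-G)^{-1}$ is stable.
\item $e$ is white noise, scaled to have covariance $I$. The matrix $H$ is square, rational, stable and stably invertible. It need not be diagonal.
\item $r$ is a known quasi-stationary signal, uncorrelated with $e$. Components that are not present are zero.
\end{itemize}

The target module is $G_{ji}$. Given a prediction error $\varepsilon(t,\theta)$ and a weight $W>0$, the estimate is
\begin{equation}\label{eq:crit}
\hat\theta_N\in\arg\min_{\theta\in\Theta}\frac1N\sum_{t=0}^{N-1}\varepsilon^\top(t,\theta)W\varepsilon(t,\theta).
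\end{equation}
We write $\bar V(\theta)=\Eb\,\varepsilon^\top W\varepsilon$, where $\Eb=\lim_N\frac1N\sum_t\mathbb{E}$.

As in \cite{source}, the usual regularity conditions of \cite[Ch.~8]{Ljung99} are in force. Thus $r$ is bounded, and the $e(t)$ are independent with zero mean and bounded moments of some order above four. The set $\Theta$ is compact, and the predictor filters are rational of bounded order, smooth in $\theta$, and uniformly stable together with their gradients.

\section{Available results}

The closest earlier work is the following.
\begin{itemize}
\item The theorem considered here is due to \cite{source}. Ramaswamy and Van den Hof \cite{RVdH21} extended it to other signal selections, which we do not treat. They also construct a transformed network and prove a separate module invariance theorem.
\item Eliminating unmeasured nodes is the immersion of \cite{Dankers16}. The orthogonality argument in Step~2 of our proof is the classical one for the direct method \cite{Ljung99,VdH13}. The use of the innovation of the immersed noise, and the change of variables in Step~4, come from \cite{source}.
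\item The external signals needed for excitation are studied in \cite{VdH23}. Conditions that secure only one module, or one row of a model, appear in \cite{Weerts18,VdH24}. Corollary~\ref{cor} follows that idea.
\item Other local methods use Wiener filters \cite{MS19} or predictors for an enlarged subnetwork \cite{daMata26}. They concern different estimators and assume uncorrelated disturbances.
\end{itemize}

Our proof uses no lemma from these network papers. It relies on two textbook results. A transfer matrix is called \emph{monic} if its value at infinity is $I$.

\smallskip
\noindent\textbf{R1} (spectral factorization, \cite[Ch.~9]{AM79}). Let a stationary process $x$ have a rational spectrum that is finite and positive definite on the unit circle. Then its innovation, the error of the best linear prediction of $x(t)$ from its past, equals $F(q)x$ with $F$ rational, stable and monic.

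\smallskip
\noindent\textbf{R2} (convergence, \cite{Ljung78}, \cite[Theorem~8.2]{Ljung99}). Under the regularity conditions above, the distance from $\hat\theta_N$ to the set of minimizers of $\bar V$ tends to zero with probability one.

\section{Concepts and notation}

The predicted outputs and the predictor inputs are indexed by the disjoint unions
\[
\mY=\mQ\cup\{o\},\qquad \mD=\mQ\cup\mA\cup\mB,
\]
where $\mQ=\mY\cap\mD$. If $j\in\mQ$, the index $o$ is omitted. Otherwise $o=j$. The input of the target module satisfies $i\in\mQ\cup\mA$, and the nodes in $\mB$ are the \emph{blocking nodes}.

We put $\mC=\mY\cup\mB$. The measured nodes are those in $\mC\cup\mA$ and carry the subscript $m$. The remaining nodes form the set $\mZ$.

The graph of \eqref{eq:net} has the components of $w$ and $e$ as vertices and the nonzero entries of $G$ and $H$ as edges. A path \emph{has a delay} if one of its edges is strictly proper.

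\begin{definition}
A path is \emph{unmeasured} if all its intermediate nodes, if there are any, lie in $\mZ$. A component of $e$ is a \emph{confounding variable} for two sets of nodes if it has an unmeasured path to each of them.\footnote{Definition 1 of \cite{source} has ``not in $w_{\mZ}$'' where ``in $w_{\mZ}$'' is meant. See the example following it, and \cite[Definition 1]{RVdH21}.}
\end{definition}

An equation between signals is understood as an equation between their transfer matrices from $e$ and from the components of $r$ that are present. It may therefore be multiplied by any rational matrix, stable or not.

\section{MIMO identification setup}
\label{sec:mimo}

\begin{assumption}[full input case]\label{ass}
Every in-neighbor in $w$ of a node in $\mY$ belongs to $\mQ\cup\mA$, and $v_{\mA}$ is uncorrelated with $v_{\mY}$.
\end{assumption}

List the measured nodes first, and put
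\[
E=\begin{bmatrix}I& G_{m\mZ}(I-G_{\mZ\mZ})^{-1}\end{bmatrix},\qquad
\breve G=E\begin{bmatrix}G_{mm}\\ G_{\mZ m}\end{bmatrix}.
\]
With $\breve v=Ev$ and $\breve r=Er$, eliminating $w_{\mZ}$ from \eqref{eq:net} gives
\begin{equation}\label{eq:imm}
w_m=\breve Gw_m+\breve r+\breve v,\qquad (I-\breve G)^{-1}=T_{mm}.
\end{equation}
The second equation is the Schur complement formula. Assumption~\ref{ass} gives $G_{\mY\mZ}=0$, so that $\breve v_{\mY}=v_{\mY}$.

The theorem in \cite{source} is stated in terms of the innovation of $\breve v$, and so presupposes that $\breve v$ has a finite spectrum. We assume the same: $E$ has no poles on the unit circle. If $E$ is unstable, it acts as a two-sided filter. The spectrum of $\breve v$ is positive definite because $EH$ has full row rank on the circle. The $\mY$-part of the innovation, called $\xi_{\mY}$ in \cite{source}, is
\begin{equation}\label{eq:xi}
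\xi(t)=v_{\mY}(t)-\operatorname{Proj}\{v_{\mY}(t)\mid \breve v(s),\ s<t\},
\end{equation}
where $\operatorname{Proj}$ denotes linear least squares projection.

The model set $\M$ consists of pairs $(\bar G(\theta),\bar H(\theta))$, $\theta\in\Theta$, with $\bar G$ proper and $\bar H$ monic. The prediction error is
\begin{equation}\label{eq:pe}
\varepsilon(\theta)=\bar H(\theta)^{-1}\bigl[w_{\mY}-r_{\mY}-\bar G(\theta)w_{\mD}\bigr].
\end{equation}
The system is \emph{in the model set}, written $\mathcal S\in\M$, if for some $\theta_0\in\Theta$
\begin{equation}\label{eq:S}
w_{\mY}-r_{\mY}=\bar G(\theta_0)w_{\mD}+\bar H(\theta_0)\xi ,
\end{equation}
that is, $\varepsilon(\theta_0)=\xi$.

In \cite{source} the formulas are written for $r=0$. Then \eqref{eq:pe} is the prediction error used there. The system $\mathcal S$ of \cite[Eq.~(12)]{source} satisfies \eqref{eq:S}, so the hypothesis $\mathcal S\in\M$ of that paper implies ours.

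\section{Main results}

We begin with the requirements on the blocking nodes.

\begin{property}\label{prop}
\mbox{}
\begin{itemize}
\item[a.] There is no confounding variable for $\mA$ and $\mC$.
\item[b.] There is no unmeasured path from $w_i$ or $w_j$ to a node in $\mB$.
\end{itemize}
\end{property}

This condenses \cite[Property~1]{source}. In its first case there are no confounding variables for $\mA$ and $\mY$, and $\mB$ is empty, so a and b hold. In its second case, items 2a and 2b give a, and items 2c and 2d give b.

\begin{theorem}\label{thm}
Consider the setting of Sections \ref{sec:network}--\ref{sec:mimo}, including Assumption~\ref{ass}. Suppose that
\begin{enumerate}
\item $\mathcal S\in\M$;
\item Property~\ref{prop} holds;
\item the spectrum $\Phi_\kappa$ of
$\kappa=[\,w_{\mD}^\top\ \ \xi_{\mQ}^\top\ \ w_o-r_o\,]^\top$
is positive definite at sufficiently many frequencies;\footnote{As usual, this means at more than $n$ frequencies (spectral lines or points of continuity), where $n$ is fixed by the orders of the network and the model set. We use only the consequence that a polynomial row $p$ of degree at most $n$ with $\int p\,\Phi_\kappa\, p^*\,d\omega=0$ is zero.}
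\item either (a) $G_{\mY\mD}$ and all $\bar G(\theta)$ are strictly proper, or (b) every path or loop from $w_{\mC}$ to $w_{\mY}$ has a delay, also when its last edge is taken from some $\bar G(\theta)$ instead of $G$.
\end{enumerate}
Then, for any $W>0$, every minimizer $\theta$ of $\bar V$ satisfies $\bar G_{ji}(\theta)=G_{ji}$. Hence $\bar G_{ji}(\hat\theta_N)$ is a consistent estimate of $G_{ji}$.
\end{theorem}

\noindent\textbf{Proof:} Given in the appendix.

\smallskip
For $r_{\mY}=0$ this is \cite[Theorem~1]{source}. The statement there mentions only the network in condition 4, but its proof applies the condition to the parametrized model too. Example~\ref{ex:delay} shows that the theorem is false otherwise. The further assumption in \cite{source}, that $G$ is strictly proper or the innovation of $v$ has a diagonal covariance, is not needed.

\begin{remark}
We keep $r_{\mY}$ for a reason. If $r_{\mY}=0$, then \eqref{eq:S} makes $\xi_{\mQ}$ a filtered version of $(w_{\mD},w_o)$, and condition 3 can hold only if $\mQ$ is empty. With $r_{\mY}$ present, setups with several outputs do satisfy the conditions (Example~\ref{ex:mimo}). Nothing is lost by this choice. If $r_{\mY}$ is deleted from \eqref{eq:pe} and \eqref{eq:S}, the comparison in Step~3 of the proof gives $F_{\mY}r_{\mY}=0$, so $r_{\mY}$ was absent anyway. Here, as in \cite{source}, condition 1 leaves no room for external signals that enter the output equations through unmodelled dynamics.
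\end{remark}

Since the proof compares a single coefficient, it is enough that $w_i$ is excited independently of the other regressors.

\begin{corollary}\label{cor}
Let $\eta=[\,w_{\mD}^\top\ \ \xi^\top]^\top$, and let $u$ be the unit vector with $u^\top\eta=w_i$. Theorem~\ref{thm} remains true if condition 3 is replaced by $\Phi_\eta\ge\phi\,uu^\top$, for a scalar spectrum $\phi\ge0$ that is positive at sufficiently many frequencies.
\end{corollary}

\noindent\textbf{Proof:} Given in the appendix.

\section{Examples}

The first example has two outputs and a blocking node. The second concerns the delay condition.

\begin{example}\label{ex:mimo}
With stable, strictly proper modules, let
\begin{align*}
w_1&=r_1+e_1,\qquad w_3=G_{34}w_4+e_3,\qquad w_4=e_4,\\
w_2&=G_{21}w_1+G_{23}w_3+e_2+q^{-1}(e_1+e_4).
\end{align*}
Take $\mQ=\{1\}$, $o=2$, $\mA=\{3\}$ and $\mB=\{4\}$. The node $w_4$ blocks the path from $e_4$ to $w_3$. Assumption~\ref{ass} and Property~\ref{prop} hold for both targets $G_{21}$ and $G_{23}$. Here $\xi=[\,e_1\ \ e_2\,]^\top$, and writing $w_4$ for $e_4$ in the equation for $w_2$ gives \eqref{eq:S}. Choose a model set that contains this description and has strictly proper $\bar G(\theta)$.

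If $r_1$ is white, then $\kappa$ is an invertible transform of $(r_1,e)$, and Theorem~\ref{thm} applies to both targets. If $r_1$ is absent, then $w_1=\xi_1$ and condition 3 fails. However, $w_3$ is the only component of $\eta$ that contains $e_3$. So Corollary~\ref{cor}, with $\phi=1$, still gives consistency for $G_{23}$.
\end{example}

\begin{example}\label{ex:delay}
Let $w_1=w_2+e_1$ and $w_2=\frac12q^{-1}w_1+e_2$, with $\mY=\{2\}$ and $\mD=\mA=\{1\}$. Use $\bar H=1$ and $\bar G(\theta)=\theta_1+\theta_2q^{-1}$ on $\Theta=[-1,1]^2$. Conditions 1--3 hold, and the network satisfies both alternatives of condition 4, but the model satisfies neither. The projection of $e_2(t)$ on $w_1(t)$ and $w_1(t-1)$ is
\[
\tfrac12\bigl(e_1(t)+e_2(t)\bigr)=\tfrac12w_1(t)-\tfrac14w_1(t-1).
\]
The estimate therefore converges to $\frac12+\frac14q^{-1}\ne G_{21}$.
\end{example}

\section{CONCLUSIONS}

Under the conditions of Theorem~\ref{thm}, consistency rests on two facts. Property~\ref{prop}a and the delay condition force every limiting model to reproduce the innovation. Property~\ref{prop}b keeps $w_i$ out of the contribution of the blocking nodes to that innovation. Excitation then identifies the coefficient of $w_i$. Neither a transformed network in model form nor a separate invariance result is required.

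\appendices
\section{Proof of Theorem \ref{thm}}

The graph conditions enter through one observation. By the Cayley--Hamilton theorem, $(I-X)^{-1}$ is a polynomial in $X$. So its entry $(k,l)$, $k\ne l$, is zero if the graph of $X$ has no path from $l$ to $k$. For $X=G_{\mZ\mZ}$, this shows that an entry of $\breve G$ or $EH$ is zero unless there is a corresponding unmeasured path.

\smallskip
\noindent\textit{Step 1: the innovation.}
By Property~\ref{prop}a, no component of $e$ enters both $\breve v_{\mA}$ and $\breve v_{\mC}$, so these processes are uncorrelated. The past of $\breve v_{\mA}$ can thus be dropped from \eqref{eq:xi}, and R1 applied to $\breve v_{\mC}$ gives
\begin{equation}\label{eq:F}
\xi=F_{\mY}v_{\mY}+F_{\mB}\breve v_{\mB},
\end{equation}
with $F_{\mY}$ monic and $F_{\mB}$ strictly proper. In particular, $\xi(t)$ is uncorrelated with the past of $\breve v_{\mC}$ and with all samples of $\breve v_{\mA}$ and $r$.

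\smallskip
\noindent\textit{Step 2: every minimizer reproduces $\xi$.}
By \eqref{eq:imm},
\[
w_m=T_{m\mC}\breve v_{\mC}+T_{m\mA}\breve v_{\mA}+T_{mm}\breve r ,
\]
where $T$ is proper and stable. Hence $\xi(t)$ is uncorrelated with the past of $w_m$, and also with $w_k(t)$ if $T_{k\mC}(\infty)=0$.

As $\bar H$ is monic, the predictor $w_{\mY}(t)-\varepsilon(t,\theta)$ is a linear function of $r$, the past of $w_m$, and $\bar G(\infty,\theta)w_{\mD}(t)$. Under condition 4a the last term is zero. Under condition 4b it contains $w_k(t)$ only if $k\notin\mC$ and all paths from $w_{\mC}$ to $w_k$ have a delay. In that case $T_{k\mC}(\infty)=0$, by the observation above with $X=G(\infty)$.

So every predictor is uncorrelated with $\xi(t)$. The same holds for $\delta:=\varepsilon(\theta)-\xi$ at time $t$, because $\xi=\varepsilon(\theta_0)$ makes $\delta$ a difference of two predictors. Therefore
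\[
\bar V(\theta)=\bar V(\theta_0)+\Eb\,\delta^\top W\delta ,
\]
and $\delta$ has zero power at every minimizer $\theta$.

\smallskip
\noindent\textit{Step 3: solving \eqref{eq:F} for the outputs.}
By Property~\ref{prop}b, $\breve G_{\mB i}=\breve G_{\mB j}=0$. The only measured node that can lie outside $\mD$ is $j$, and $i\notin\mB$. So the $\mB$-rows of \eqref{eq:imm} read $\breve v_{\mB}=Kw_{\mD}-\breve r_{\mB}$, where \emph{column $i$ of $K$ is zero}. With Assumption~\ref{ass}, equation \eqref{eq:F} becomes
\[
\xi=F_{\mY}(w_{\mY}-r_{\mY}-G_{\mY\mD}w_{\mD})+F_{\mB}Kw_{\mD}-F_{\mB}\breve r_{\mB}.
\]

The last term vanishes. This is trivial for $r=0$. In general, subtracting $\xi=\varepsilon(\theta_0)$ leaves an equation $Uw_m+U'r_{\mY}=F_{\mB}\breve r_{\mB}$ with rational $U,U'$. The transfer from $e$ to $w_m$ consists of rows of the invertible matrix $TH$, so $U=0$. Since $\breve r_{\mB}$ involves only $r_{\mB}$ and $r_{\mZ}$, both remaining terms are zero.

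Being monic, $F_{\mY}$ has a rational inverse. Thus
\begin{equation}\label{eq:key}
w_{\mY}-r_{\mY}=\bigl(G_{\mY\mD}-F_{\mY}^{-1}F_{\mB}K\bigr)w_{\mD}+F_{\mY}^{-1}\xi ,
\end{equation}
and the coefficient of $w_i$ in row $j$ is $G_{ji}$.

\smallskip
\noindent\textit{Step 4: comparing coefficients.}
Let $\theta$ be a minimizer. By \eqref{eq:pe}, $w_{\mY}-r_{\mY}=\bar G(\theta)w_{\mD}+\bar H(\theta)(\xi+\delta)$. Subtract this from \eqref{eq:key} and take row $j$. With $\eta=[\,w_{\mD}^\top\ \ \xi^\top]^\top$ we get
\begin{equation}\label{eq:diff}
a\,\eta=\bar H_{j\mY}(\theta)\,\delta ,
\end{equation}
where $a$ is a rational row whose entry at $w_i$ is $G_{ji}-\bar G_{ji}(\theta)$.

Moreover $\kappa=J\eta$ for an invertible rational matrix $J$. If $o$ is absent, then $J=I$. Otherwise $J$ differs from $I$ only in its last row, which is row $o$ of \eqref{eq:S} and has the monic diagonal entry $\bar H_{oo}(\theta_0)$.

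Multiply \eqref{eq:diff} by the least common denominator $d$ of $aJ^{-1}$ and $\bar H_{j\mY}(\theta)$. Then $p=d\,aJ^{-1}$ is a polynomial row, of degree bounded in terms of the network and model orders. The signal $p\kappa$ is a finite combination of shifts of $\delta$, so it has zero power. By Parseval's relation and condition 3, $p=0$. Hence $a=0$ and $\bar G_{ji}(\theta)=G_{ji}$. Consistency follows from R2. \hfill$\Box$

\begin{remark}
For $r=0$, the derivation of \eqref{eq:key} does not use condition 1. So the existence of output equations driven by $\xi$ through a monic filter has been proved rather than assumed. Equation \eqref{eq:key} corresponds to the first of the four transformations in \cite[Proposition~4]{source}. Its self-loops $g_k$, $k\in\mQ$, are strictly proper, and could be removed by dividing row $k$ by $1-g_k$. Step~4 makes this unnecessary, because it does not need \eqref{eq:key} to belong to $\M$.
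\end{remark}

\section{Proof of Corollary \ref{cor}}

Equation \eqref{eq:diff} was obtained without condition 3. Multiply it by the least common denominator $d$ of its coefficients. Then $d\,a\,\eta$ has zero power, so
\[
0=\int |d|^2\,a\,\Phi_\eta\,a^*\,d\omega\ \ge\ \int\bigl|d\,(G_{ji}-\bar G_{ji}(\theta))\bigr|^2\phi\,d\omega .
\]
The polynomial $d\,(G_{ji}-\bar G_{ji}(\theta))$ has bounded degree, so it is zero by the condition on $\phi$. Again R2 gives consistency. \hfill$\Box$

\end{document}
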